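# The Exact Step-Size Window for Observability-Aware Learning with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Which step sizes keep a learner stable when its updates are preconditioned by a running Gramian of partially observed data? Pylorof and Garcia (2026) bounded the parameter error of such a learner for small steps, assuming excitation of the preconditioned directions and a bound on a mismatch that itself depends on the error. We first prove their bound under ordinary excitation, up to a sharp critical step size. We then dispense with the mismatch assumption and prove input-to-state stability, with respect to the disturbance caused by missing data, on an explicit window of step sizes. Among conditions on the normalized gains and signal level that are uniform in the dimension and the forgetting factor, this window is necessary and sufficient. It is bounded away from zero: when the ridge is small, one noiseless periodic stream in the plane makes the learner diverge at every sufficiently small step size.

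## 1 Introduction

Missing features change both the directions in which a model can learn and the residual that drives learning. Pylorof and Garcia (2026) respond with the directional update

$$
S_t=\beta S_{t-1}+(1-\beta)g_tg_t^{\mathsf T},\qquad B_t=S_t+\epsilon I,\qquad w_{t+1}=w_t-\eta B_t^{-1}g_t\,\phi(r_t). \tag{1}
$$

Here $S_{-1}=0$, $\beta\in(0,1)$ and $\epsilon,\eta>0$. The vector $g_t\in\mathbb R^n$ is the parameter gradient of the prediction at the masked input, $r_t$ is the prediction minus the label, and $\phi$ is the derivative of the loss.

Their main result bounds the parameter error in terms of a closed-loop mismatch. As they point out, this mismatch depends on the error and need not vanish on complete data, so its boundedness requires a separate argument. Their result therefore leaves open whether bounded data produce bounded parameters, even in linear regression.

In this work, we determine when they do. Suppose that $\|g_t\|\le G$ and that $\phi$ lies in the sector $[m,M]$. Our main result, Proposition 2, proves input-to-state stability (ISS) on every persistently exciting stream when

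$$
\boxed{\;\frac{1-\beta}{m(1+\zeta)}\le\eta\le\frac{1-\beta}{M(1-\zeta)},\qquad \zeta:=\sqrt{\frac{\epsilon}{\epsilon+(1-\beta)G^2}}.\;} \tag{2}
$$

It also proves that, for every value of $\zeta$, neither endpoint factor $1/(1\pm\zeta)$ can be improved. The case of squared loss with $\eta=1-\beta$ is a known variant of recursive least squares (Section 4.1), and (2) gives its exact worst-case gain margin.

Three further results accompany this one. Proposition 1 strengthens the earlier theorem in its own formulation. Proposition 3 shows tightness up to a constant in the plane at a fixed $\beta$. Proposition 4 locates, up to a universal constant for squared loss, the ridge needed to make small steps safe.

## 2 A two-sample failure, and what it suggests

Consider noiseless linear regression in $\mathbb R^2$ with squared loss, true parameter zero, $\beta=0.99$ and $\epsilon=0.05$. Start at $w_0=(1,0)$, and present $g_0=(40,0)$ followed by $g_1=(40,3)$. The rounded iterates are:

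| $\eta$ | $w_1$ | $w_2$ | $\lVert w_2\rVert$ |
|---|---|---|---|
| 0.005 | $(0.502,\,0)$ | $(0.435,\,-1.581)$ | 1.64 |
| 0.010 | $(0.003,\,0)$ | $(0.002,\,-0.020)$ | 0.02 |
| 0.020 | $(-0.994,\,0)$ | $(-0.468,\,12.530)$ | 12.54 |

After the first sample, the preconditioner treats the first coordinate as well determined. Any error remaining there is then attributed to the weakly observed second coordinate, which moves a long way. Halving the step leaves such an error, and so does doubling it. A stability condition should therefore compare $\eta$ with $1-\beta$ from both sides.

## 3 Stability analyses

### 3.1 Error dynamics and assumptions

Fix a reference parameter $w^*$, and put $e_t:=w_t-w^*$ and $\psi_t:=B_t^{-1}g_t$. All statements are pathwise, so $g_t$ may depend on $w_t$.

**Assumption 1 (bounded sensitivity).** For some $G>0$, $\|g_t\|\le G$ for all $t$.

**Assumption 2 (sector feedback).** We have $\phi(0)=0$ and $mz^2\le z\phi(z)\le Mz^2$ for all $z$, where $0<m\le M$.

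**Assumption 3 (raw excitation).** For some $T\ge1$ and $\lambda>0$, $\sum_{k=0}^{T-1}g_{t-k}g_{t-k}^{\mathsf T}\succeq\lambda I$ for all $t\ge T-1$.

By Assumption 2, there are $k_t\in[m,M]$ such that

$$
e_{t+1}=e_t-\eta k_t r_t\psi_t. \tag{3}
$$

Define the *disturbance* $d_t$ and the *mismatch* $\delta_t$ by

$$
r_t=g_t^{\mathsf T}e_t+d_t=\psi_t^{\mathsf T}e_t+\delta_t .
$$

In linear regression with features $x_t$, mask $\Pi_t$ and exact labels, $g_t=\Pi_tx_t$ and $d_t=-\langle w^*,(I-\Pi_t)x_t\rangle$. The disturbance thus depends only on the data and vanishes when nothing is missing. The mismatch $\delta_t=d_t+g_t^{\mathsf T}(I-B_t^{-1})e_t$ contains the error itself.

We use the dimensionless quantities

$$
X:=\frac{(1-\beta)G^2}{\epsilon},\qquad \underline\kappa:=\frac{\eta m}{1-\beta},\qquad \overline\kappa:=\frac{\eta M}{1-\beta},\qquad \Delta:=\max\left\{\left|1-\frac1{\underline\kappa}\right|,\left|1-\frac1{\overline\kappa}\right|\right\}.
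$$

Condition (2) is equivalent to $\Delta^2(1+X)\le1$. The number $X$ bounds the *leverage*

$$
\xi_t:=(1-\beta)\,g_t^{\mathsf T}(\epsilon I+\beta S_{t-1})^{-1}g_t .
$$

### 3.2 The residual-to-state bound, up to the critical step size

Proposition 1 of Pylorof and Garcia (2026) requires Assumptions 1 and 2, a bound $|\delta_t|\le\overline\delta$, the effective excitation condition

$$
\sum_{k=0}^{T'-1}\psi_{t-k}\psi_{t-k}^{\mathsf T}\succeq\mu I\qquad(t\ge T'-1), \tag{4}
$$

and the step restriction

$$
\eta<\min\left\{\frac{m\epsilon^2}{2M^2G^2},\ \frac{\mu m\epsilon^4}{4G^4M^2T'^2},\ \frac{8}{m\mu}\right\}. \tag{5}
$$

It concludes that, for some $q\in(0,1)$ and $A,L>0$,

$$
\|e_t\|\le Aq^{\lfloor t/T'\rfloor}\|e_0\|+L\overline\delta . \tag{6}
$$

They derive (4) from Assumption 3 when $B_t^{-1}$ varies slowly. If the window may be lengthened, slow variation is unnecessary.

**Lemma 1 (equivalent forms of excitation).** *Under Assumption 1, the following are equivalent:*

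- *(a) Assumption 3 holds for some $T$ and $\lambda$.*
- *(b) For some $t_0\ge1$ and $s>0$, $S_{t-1}\succeq sI$ for all $t\ge t_0$.*
- *(c) Condition (4) holds for some $T'\ge1$ and $\mu>0$.*

*Under (a), one may take $t_0=T$ and $s=(1-\beta)\beta^{T-1}\lambda$. Every positive $s<\beta^{T-1}\lambda/T$ is admissible for a large enough $t_0$.*

*Proof.* See Appendix A.1.

**Proposition 1 (sharp residual-to-state bound).** *Put*

$$
X_1:=\min\{X,1\},\qquad \Psi^2:=\frac{X_1}{\epsilon(1-\beta)(1+X_1)^2}.
$$

*Let Assumptions 1–3 hold, let $|\delta_t|\le\overline\delta$, and let $(T',\mu)$ be any pair satisfying (4), which exists by Lemma 1. If $\eta<2/(M\Psi^2)$, then (6) holds with $A=1$.*

*If $\eta>2/(M\Psi^2)$, there is a scalar example satisfying Assumptions 1–3 with $\delta_t\equiv0$ and $|e_t|\to\infty$.*

*Proof.* See Appendix A.2.

Since $\Psi^2\le G^2/\epsilon^2$, Lemma 1 and Proposition 1 together contain the earlier theorem. The critical step does not involve $\mu$ or $T'$. It is at least $8\epsilon(1-\beta)/M$ for every $G$.

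### 3.3 Input-to-state stability and its exact window

We now drop all assumptions on $\delta_t$. The Lyapunov function is $V_t:=e_t^{\mathsf T}B_{t-1}e_t$, with $B_{-1}=\epsilon I$. It obeys an energy relation of a classical kind (see Section 4.2).

**Lemma 2 (energy identity).** *For any $e\in\mathbb R^n$ and $z\in\mathbb R$, the vector $e^+=e-(1-\beta)z\psi_t$ satisfies*

$$
\frac{(e^+)^{\mathsf T}B_te^+-e^{\mathsf T}B_{t-1}e}{1-\beta}=-e^{\mathsf T}S_{t-1}e+(g_t^{\mathsf T}e-z)^2-\frac{z^2}{1+\xi_t}. \tag{7}
$$

*Proof.* See Appendix A.3.

Growth of $V_t$ for a few steps does not imply instability, since forgetting may later remove the added energy. To prove necessity, we must turn that energy into Euclidean error and do so repeatedly.

A *divergent stream* is a fixed sequence $(g_t)$ satisfying Assumptions 1 and 3 on which, for $d_t\equiv0$ and some linear $\phi(z)=kz$ with $k\in[m,M]$, some trajectory has $\limsup_t t^{-1}\log\|e_t\|>0$. Such a trajectory is realized by noiseless linear regression with features $g_t$.

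In this setting, put $\kappa=\eta k/(1-\beta)$, $u_t=\sqrt{(1-\beta)/\epsilon}\,g_t$ and $\Sigma_t=S_t/\epsilon$. The dynamics become

$$
\Sigma_t=\beta\Sigma_{t-1}+u_tu_t^{\mathsf T},\quad H_t=I+\Sigma_t,\quad e_{t+1}=(I-\kappa H_t^{-1}u_tu_t^{\mathsf T})e_t,\quad \|u_t\|^2\le X. \tag{8}
$$

An *amplifier* is a finite list of samples for (8) that, starting from $\Sigma=0$, maps some unit error to an error of norm greater than one.

**Lemma 3 (repeating an amplifier).** *If $\beta<1$ and an amplifier exists in $\mathbb R^n$, then a divergent stream exists in $\mathbb R^n$.*

*Proof.* See Appendix A.4.

**Lemma 4 (amplification through new coordinates).** *Let $\kappa,X>0$ satisfy $(1-\kappa)^2X>2\kappa-1$. There are $n$ and $\beta_0<1$ such that an amplifier exists in $\mathbb R^n$ for every $\beta\in(\beta_0,1)$.*

*Proof.* See Appendix A.5.

Each sample in this construction combines a previously unseen coordinate with a direction that already carries error. A run of such samples moves the weighted error into the new coordinates. For $\kappa>1/2$, it can multiply that error by nearly $(1-\kappa)^2X/(2\kappa-1)$, and the runs can be chained.

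**Proposition 2 (exact ISS window).**

*(i) Let Assumptions 1–3 and condition (2) hold, and let $|d_t|\le\overline d$. With $(t_0,s)$ as in Lemma 1(b), put*

$$
q^2:=1-\frac{(1-\beta)s}{\epsilon+s},\qquad \Gamma:=\left[1-\Delta^2\left(1+\frac{\epsilon X}{\epsilon+\beta s}\right)\right]^{-1},\qquad C:=t_0\overline\kappa\sqrt{\frac{1-\beta}{\epsilon}}.
$$

*Then $1\le\Gamma<\infty$, and for all $t\ge0$,*

$$
\|e_t\|\le q^{\max\{t-t_0,0\}}\big(\|e_0\|+C\overline d\big)+\sqrt{\Gamma/s}\;\overline d. \tag{9}
$$

*(ii) Suppose that $0<\underline\kappa\le\overline\kappa$ and $X>0$ satisfy $\Delta^2(1+X)>1$. There are $n$ and $\beta_0<1$, depending only on these three numbers, such that every tuning with these values and with $\beta\in(\beta_0,1)$ admits a divergent stream in $\mathbb R^n$.*

*Consequently, a triple $(\underline\kappa,\overline\kappa,X)$ guarantees ISS for all dimensions, forgetting factors and admissible streams if and only if $\Delta^2(1+X)\le1$.*

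*Proof.* See Appendix A.6.

### 3.4 Fixed forgetting factor and small steps

Part (ii) lets the dimension grow and $\beta$ approach one. For linear feedback, (2) reads

$$
X\le X_*(\kappa):=\frac{2\kappa-1}{(1-\kappa)^2}.
$$

For $\kappa\ge3/4$, this threshold is already correct in the plane within a factor $11/\beta$.

**Proposition 3 (tightness in the plane).** *Let $\beta\in(0,1)$, $\phi(z)=kz$ and $\kappa=\eta k/(1-\beta)\ne1$. A divergent stream exists in $\mathbb R^2$ in each of the following cases:*

- *$\kappa\ge3/4$ and $X\ge11X_*(\kappa)/\beta$;*
- *$\kappa<1$ and $X\ge4/\big(\beta\kappa(1-\kappa)^2\big)$.*

*In particular, $\kappa=1$ is the only gain that is stable for every $G$.*

*Proof.* See Appendix A.7.

It remains to examine steps tending to zero, the regime of (5).

**Proposition 4 (small steps need a large ridge).** *Let $\beta\ge1/2$.*

*(i) Suppose that $G^2\le\epsilon m/M$ and $\eta\le(1-\beta)/M$. Under Assumptions 1–3, there are $A,L>0$ and $q\in(0,1)$ such that $\|e_t\|\le Aq^t\|e_0\|+L\sup_j|d_j|$.*

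*(ii) Suppose that $G^2\ge512\,\epsilon$ and $\phi(z)=z$. There are $\eta_0>0$ and one periodic stream in $\mathbb R^2$ that is divergent for every $\eta\in(0,\eta_0)$.*

*Proof.* See Appendix A.8.

By Lemma 1, the stream in (ii) satisfies (4), with constants independent of $\eta$. For small $\eta$, it meets every hypothesis of Pylorof and Garcia's theorem except the bound on $\delta_t$. That hypothesis therefore cannot be replaced by a bound on $d_t$ within their step range, even when $d_t\equiv0$.

### 3.5 Special cases

**Linear regression.** In the interior of the window, (9) and the last assertion of Lemma 1 give

$$
\limsup_{t\to\infty}\|e_t\|\le\frac{\beta^{-(T-1)/2}}{\sqrt{1-\Delta^2(1+X)}}\;\sqrt{\frac T\lambda}\;\overline d .
$$

No estimator can guarantee less than $\sqrt{T/\lambda}\,\overline d$. Indeed, the scalar stream $g_t=\sqrt{\lambda/T}$ with zero labels is consistent with both $w^*=\pm\sqrt{T/\lambda}\,\overline d$. If $(1-\beta)T\le1$ and $\Delta^2(1+X)\le1/2$, our bound is within a factor $\sqrt{2\mathrm e}<2.34$ of this limit.

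For a numerical comparison, take the tuning $\beta=0.99$, $\epsilon=0.05$, $\eta=0.008$ from Pylorof and Garcia's regression experiment. Condition (5) requires $G^2<0.16$, whereas (2) allows $G^2\le75$.

**Gradient networks.** Let Assumptions 1–3 and (2) hold along the trajectory. Suppose that the prediction has an $L_0$-Lipschitz parameter gradient and that the residuals at $w^*$ are bounded by $\overline d$. Taylor's theorem gives $|d_t|\le\overline d+L_0\|e_t\|^2/2$.

Put $R=\sqrt{s/\Gamma}/L_0$. If $t\ge t_0$ and $\|e_t\|\le R$, then $\Gamma d_t^2\le2\Gamma\overline d^2+\tfrac12e_t^{\mathsf T}S_{t-1}e_t$. Inequality (16) in the appendix then yields

$$
V_{t+1}\le\tfrac12(1+q^2)V_t+2(1-\beta)\Gamma\overline d^2 .
$$

If $V_{t_0}\le(\epsilon+s)R^2$ and $2\sqrt{\Gamma/s}\,\overline d\le R$, induction keeps $V_t\le(\epsilon+s)R^2$, and hence $\|e_t\|\le R$. It follows that $\limsup_t\|e_t\|\le2\sqrt{\Gamma/s}\,\overline d$.

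### 3.6 Limits and scope

The window is exact in the sense stated in Proposition 2. At a fixed $\beta$ or a fixed dimension the stable set can be larger, as Proposition 4(i) shows, and we do not determine it exactly. The constants 11 and 512 are not optimized.

Our divergent streams are worst-case constructions and do not imply divergence on independent random samples. The results concern the full matrix $B_t$ in finite dimensions, and the guarantee for nonlinear models is local.

## 4 Related work

### 4.1 Recursive least squares with forgetting

For squared loss and $\eta=1-\beta$, update (1) is the algorithm of Shin and Lee (2020), also called exponential resetting. They prove exponential stability under persistent excitation, as Johnstone et al. (1982) did for ordinary exponential forgetting. Lai and Bernstein (2023) prove ultimate boundedness under bounded noise for a family that includes this algorithm. Bako et al. (2022) give an ISS estimate for the version without a ridge.

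These results use the same weight in the parameter and matrix updates, which corresponds to $\Delta=0$. Our Lyapunov function comes from this literature, and we do not claim stability at $\Delta=0$ as new. Proposition 2 determines how far the gain and the loss may depart from that case.

### 4.2 Energy methods and worst-case divergence

Rupp and Sayed (1996) use energy arguments to obtain sufficient robustness conditions for Gauss–Newton recursions with separate gains in the two updates. Lemma 2 is an identity of that type. The limiting lower gain $1/2$ is familiar from passivity analyses of parameter adaptation (Landau et al., 2011). Worst-case divergence of adaptive filters is studied by Rupp (2015) and Dallinger (2016). To our knowledge, the matching converse in Lemma 4, where the gain matrix is generated by the same samples that drive the error, is new.

### 4.3 Observability-aware learning

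The missing-data formulation, Assumptions 1–3 and condition (4) are taken from Pylorof and Garcia (2026). The proof of Proposition 1 follows the standard window argument for gradient algorithms under persistent excitation (Anderson and Johnson, 1982), a form of which they also use. The added ingredients are Lemma 1, the exact bound on $\|\psi_t\|$, and an estimate of within-window motion that needs no further step restriction.

## 5 Conclusion

The stability of the directional learner depends on how closely its step size matches the rate at which its Gramian absorbs data. Inside the window (2), ordinary excitation gives ISS with respect to the missing-data disturbance. Outside it, no guarantee uniform in the dimension and the forgetting factor is possible, and reducing the step can itself cause divergence. The exact stable set at a fixed forgetting factor, and its counterpart for block-diagonal preconditioners, remain to be determined.

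# APPENDIX

## A Proofs

Throughout, $0\preceq S_t\preceq G^2I$ and $0\le\xi_t\le X$. With $\tilde B_t:=\epsilon I+\beta S_{t-1}$, the Sherman–Morrison formula gives

$$
\psi_t=\frac{\tilde B_t^{-1}g_t}{1+\xi_t},\qquad B_t^{-1}=\tilde B_t^{-1}-(1-\beta)(1+\xi_t)\psi_t\psi_t^{\mathsf T}. \tag{10}
$$

### A.1 Proof of Lemma 1

**(a) implies (b).** Splitting the sum defining $S_{t-1}$ into windows of length $T$ gives

$$
S_{t-1}\succeq(1-\beta)\beta^{T-1}\lambda\sum_{j=0}^{\lfloor t/T\rfloor-1}\beta^{jT}I .
$$

This proves (b) with $t_0=T$ and the stated $s$. The last assertion of the lemma follows by letting $t\to\infty$ and using $1-\beta^T\le T(1-\beta)$.

**(b) implies (a).** Choose $N\ge t_0$ with $\beta^NG^2\le s/2$. For $t\ge N-1$,

$$
sI\preceq S_t\preceq\tfrac s2I+(1-\beta)\sum_{k=0}^{N-1}g_{t-k}g_{t-k}^{\mathsf T}.
$$

**(b) is equivalent to (c).** Let $F(z)=z/(\epsilon+z)$, so that $F(S_t)=I-\epsilon B_t^{-1}$. By (10),

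$$
F(S_t)=F(\beta S_{t-1})+\epsilon(1-\beta)(1+\xi_t)\psi_t\psi_t^{\mathsf T}. \tag{11}
$$

On $[0,G^2]$ we have

$$
\beta F(z)\le F(\beta z)\le\rho F(z),\qquad \rho:=\frac{\beta(\epsilon+G^2)}{\epsilon+\beta G^2}<1.
$$

Diagonalizing $S_{t-1}$ gives the corresponding matrix inequalities.

Under (b), choose $T'\ge t_0$ with $\rho^{T'}\le F(s)/2$. Iterating (11) shows that, for $t\ge T'-1$,

$$
F(s)I\preceq F(S_t)\preceq\rho^{T'}I+\epsilon(1-\beta)(1+X)\sum_{k=0}^{T'-1}\psi_{t-k}\psi_{t-k}^{\mathsf T}.
$$

Hence (c) holds with $\mu=F(s)/\big(2\epsilon(1-\beta)(1+X)\big)$.

Under (c), iterating (11) with the lower bound gives

$$
S_t/\epsilon\succeq F(S_t)\succeq\epsilon(1-\beta)\beta^{T'-1}\mu I\qquad(t\ge T'-1),
$$

which is (b). ∎

### A.2 Proof of Proposition 1

**Step 1: one-step decrease.** By (10) and $\tilde B_t\succeq\epsilon I$,

$$
\|\psi_t\|^2\le\frac{\xi_t}{\epsilon(1-\beta)(1+\xi_t)^2}\le\Psi^2,
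$$

since $x/(1+x)^2$ increases on $[0,1]$ and decreases afterwards. Put

$$
U_t=\|e_t\|^2,\qquad \omega=2-\eta M\Psi^2\in(0,2),\qquad \alpha=\frac{\eta m\omega}{2},\qquad \gamma=\frac{2\eta M}{\omega}.
$$

Expand (3), substitute $\psi_t^{\mathsf T}e_t=r_t-\delta_t$, and apply Young's inequality:

$$
U_{t+1}-U_t\le\eta k_t(-\omega r_t^2+2r_t\delta_t)\le-\alpha r_t^2+\gamma\overline\delta^2. \tag{12}
$$

**Step 2: decrease over a window.** For $\tau\le t<\tau+T'$,

$$
\psi_t^{\mathsf T}e_\tau=r_t-\delta_t+\sum_{j=\tau}^{t-1}\eta k_j(\psi_t^{\mathsf T}\psi_j)r_j .
$$

The coefficients in the sum form a $T'\times T'$ matrix with entries bounded by $\eta M\Psi^2$. Put $c=1+\eta M\Psi^2T'$ and $Q=\sum_{t=\tau}^{\tau+T'-1}r_t^2$. Taking Euclidean norms over the window and using (4) gives

$$
\sqrt{\mu U_\tau}\le c\sqrt Q+\sqrt{T'}\,\overline\delta,\qquad\text{so}\qquad Q\ge\frac{\mu U_\tau}{2c^2}-T'\overline\delta^2 .
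$$

Summing (12) now yields

$$
U_{\tau+T'}\le(1-\theta)U_\tau+T'(\alpha+\gamma)\overline\delta^2,\qquad \theta:=\frac{\alpha\mu}{2c^2}.
$$

Since $\mu\le T'\Psi^2$, we have $\alpha\mu\le c-1$, and so $0<\theta<1$. Within a window, (12) gives $U_t\le U_\tau+T'\gamma\overline\delta^2$. Therefore (6) holds with

$$
A=1,\qquad q=\sqrt{1-\theta},\qquad L=\sqrt{2T'(\alpha+\gamma)/\theta}.
$$

**Step 3: sharpness.** Take $n=1$, $\phi(z)=Mz$ and $e_0\neq0$. Let $g_t=\sqrt{\epsilon X_1/(1-\beta)}\le G$ at multiples of $N$, and $g_t=0$ otherwise. Choose the labels recursively so that $r_t=\psi_te_t$, which means $\delta_t=0$.

At the nonzero samples, $\psi_t^2\to\Psi^2$ uniformly as $N\to\infty$. If $\eta M\Psi^2>2$ and $N$ is large, the multipliers $|1-\eta M\psi_t^2|$ at these samples exceed a constant greater than one. The other samples leave $e_t$ unchanged. ∎

### A.3 Proof of Lemma 2

Put $a=g_t^{\mathsf T}e$. We have $B_t\psi_t=g_t$, and (10) gives $(1-\beta)g_t^{\mathsf T}\psi_t=\xi_t/(1+\xi_t)$. Hence

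$$
(e^+)^{\mathsf T}B_te^+=e^{\mathsf T}B_te+(1-\beta)\left(-2az+\frac{\xi_t}{1+\xi_t}z^2\right).
$$

Substitute $e^{\mathsf T}B_te=e^{\mathsf T}B_{t-1}e+(1-\beta)(a^2-e^{\mathsf T}S_{t-1}e)$ and complete the square. ∎

### A.4 Proof of Lemma 3

Let $v$ be the amplified unit vector, and let $b_1,\dots,b_n$ be an orthonormal basis. Form a block consisting of the amplifier, then $\tau b_1,\dots,\tau b_n$, then $N'$ zero samples.

The image of $v$ under this block does not depend on $N'$. It is continuous in $\tau$ and in the initial matrix $\Sigma\succeq0$. We can therefore fix $\rho>1$, $\tau\in(0,\sqrt X]$ and $\sigma>0$ so that the image has norm at least $\rho$ whenever $\|\Sigma\|\le\sigma$.

Every stream satisfies $\|\Sigma_t\|\le X/(1-\beta)$. Choose $N'$ with $\beta^{N'}X/(1-\beta)\le\sigma$. Each block then ends with $\|\Sigma\|\le\sigma$.

Start from $e_0=v$. Before each block, choose an orthogonal matrix that sends $v$ to $e/\|e\|$, where $e$ is the current error, and apply it to all samples of that block. System (8) is linear in $e$ and invariant under orthogonal changes of coordinates, so each block multiplies $\|e\|$ by at least $\rho$.

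This defines a fixed sequence. Each block has $\sum u_tu_t^{\mathsf T}\succeq\tau^2I$, and every window of twice the block length contains a whole block. Assumption 3 follows. ∎

### A.5 Proof of Lemma 4

For a fixed finite list of samples, the final error in (8) is continuous in $\beta\in[0,1]$. It suffices to construct an amplifier at $\beta=1$, where each sample adds $uu^{\mathsf T}$ to $H$. We add coordinates as needed, and use finitely many in total.

Choose $Y\in(0,X)$ with $(1-\kappa)^2Y>2\kappa-1$. Put $\theta=\sqrt{X-Y}$ and $h=\theta^2/(1+Y)$. For a state $(H,e)$ and a vector $v\ne0$, define

$$
\mathcal E(v):=\frac{(v^{\mathsf T}e)^2}{v^{\mathsf T}H^{-1}v}.
$$

This quantity does not change when $v$ is rescaled.

**Step 1: one stage.** A stage starts from a state $(H_0,e_0)$ and a unit vector $v$, supported on the coordinates already used, with $\mathcal E(v)>0$. Let $f_1,f_2,\dots$ be unused coordinate vectors, and present

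$$
u_j=\theta v+\sqrt Yf_j,\qquad j=1,\dots,N.
$$

These satisfy $\|u_j\|^2=X$. Within the stage, write $(H_j,e_j)$ for the state after $j$ samples, and set

$$
z_j=v^{\mathsf T}e_j,\qquad p_j=v^{\mathsf T}H_j^{-1}v,\qquad \mathcal E_j=z_j^2/p_j,\qquad W_N=h\sum_{j=1}^Nz_{j-1}^2 .
$$

Coordinate $f_j$ is untouched before its turn, so $H_{j-1}f_j=f_j$ and $f_j^{\mathsf T}e_{j-1}=0$. Consequently,

$$
u_j^{\mathsf T}e_{j-1}=\theta z_{j-1},\qquad v^{\mathsf T}H_{j-1}^{-1}u_j=\theta p_{j-1},\qquad 1+u_j^{\mathsf T}H_{j-1}^{-1}u_j=(1+Y)(1+hp_{j-1}).
$$

The Sherman–Morrison formula gives $1/p_j=1/p_{j-1}+h$ and $z_j=(1-\kappa hp_j)z_{j-1}$. In particular, $p_j\to0$, $\sum_jp_j=\infty$, and

$$
\mathcal E_j-\mathcal E_{j-1}=hz_{j-1}^2\,(1-2\kappa+\kappa^2hp_j). \tag{13}
$$

**Step 2: the error left in the new coordinates.** Put

$$
c_j=f_j+\sqrt Yu_j=(1+Y)f_j+\sqrt Y\theta v .
$$

For $i\ge j$ we have $H_if_j=c_j$, and therefore

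$$
c_j^{\mathsf T}(e_i-e_{i-1})=-\kappa(f_j^{\mathsf T}u_i)(u_i^{\mathsf T}e_{i-1}).
$$

The right side equals $-\kappa\sqrt Y\theta z_{j-1}$ for $i=j$ and vanishes for $i>j$. Also $c_j^{\mathsf T}e_{j-1}=\sqrt Y\theta z_{j-1}$. Thus, for $i,j\le N$,

$$
c_j^{\mathsf T}e_N=(1-\kappa)\sqrt Y\theta z_{j-1},\qquad c_i^{\mathsf T}H_N^{-1}c_j=c_i^{\mathsf T}f_j=(1+Y)\mathbf 1_{\{i=j\}}.
$$

The vector $v'=\sum_{j=1}^Nz_{j-1}c_j$ is nonzero because $z_0\ne0$. In the state $(H_N,e_N)$ it satisfies

$$
\mathcal E(v')=(1-\kappa)^2Y\,W_N. \tag{14}
$$

The formula for $c_j^{\mathsf T}e_N$ also gives

$$
f_j^{\mathsf T}e_N=\frac{\sqrt Y\theta}{1+Y}\big((1-\kappa)z_{j-1}-z_N\big).
$$

Since $Nh\le1/p_N$, we have $Nhz_N^2\le\mathcal E_N$. The triangle inequality in $\mathbb R^N$ then yields

$$
\|e_N\|\ge\sqrt{\frac{Y}{1+Y}}\left(|1-\kappa|\sqrt{W_N}-\sqrt{\mathcal E_N}\right). \tag{15}
$$

**Step 3: choosing the length of a stage.** The sequence $W_N$ is nondecreasing, so there are two cases.

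If $W_N\to\infty$, summing (13) and using $p_j\to0$ gives $\mathcal E_N/W_N\to1-2\kappa<(1-\kappa)^2$. By (15), $\|e_N\|\to\infty$.

If $W_N\to W<\infty$, the increments (13) are absolutely summable, so $\mathcal E_N$ converges. Its limit is zero, because $W=h\sum_{j\ge0}p_j\mathcal E_j$ and $\sum_jp_j=\infty$. Summing (13) now gives $(2\kappa-1)W\ge\mathcal E_0>0$, and in particular $\kappa>1/2$. Fix a number $\Lambda$, the same for every stage, with

$$
1<\Lambda<\frac{(1-\kappa)^2Y}{2\kappa-1}.
$$

By (14) and (15), every sufficiently large $N$ satisfies

$$
\mathcal E(v')\ge\Lambda\mathcal E_0,\qquad \|e_N\|^2\ge\frac{\Lambda\mathcal E_0}{1+Y}.
$$

**Step 4: chaining the stages.** Begin with $H=I$ and with $e=v$ the first coordinate vector, so that $\mathcal E(v)=1$. Start each later stage from the current state, using the direction $v'/\|v'\|$.

If the first case of Step 3 ever occurs, a long enough stage gives $\|e\|>1$. Otherwise, $\|e\|^2\ge\Lambda^i/(1+Y)$ after $i$ stages, which exceeds one for some finite $i$. Either way, we obtain an amplifier. ∎

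### A.6 Proof of Proposition 2

Put $\kappa_t=\eta k_t/(1-\beta)\in[\underline\kappa,\overline\kappa]$, so that $|1-1/\kappa_t|\le\Delta$.

**Step 1: the initial interval.** Split (3) as

$$
e_{t+1}=\big[e_t-(1-\beta)\kappa_t(g_t^{\mathsf T}e_t)\psi_t\big]-(1-\beta)\kappa_td_t\psi_t .
$$

Apply (7) to the bracket, with $z=\kappa_tg_t^{\mathsf T}e_t$. Since $|g_t^{\mathsf T}e_t-z|\le\Delta|z|$ and $\Delta^2\le1/(1+\xi_t)$, the bracket has $B_t$-norm at most $\sqrt{V_t}$. The other term has squared $B_t$-norm

$$
(1-\beta)\kappa_t^2d_t^2\,\frac{\xi_t}{1+\xi_t}\le(1-\beta)\overline\kappa^2\overline d^2.
$$

As $V_0=\epsilon\|e_0\|^2$, the triangle inequality gives

$$
\|e_t\|\le\sqrt{V_t/\epsilon}\le\|e_0\|+C\overline d\qquad(t\le t_0).
$$

**Step 2: contraction.** For $t\ge t_0$, we have $\xi_t\le X_s:=\epsilon X/(\epsilon+\beta s)<X$. Hence $\Delta^2(1+X_s)<1$, and $1\le\Gamma<\infty$.

Now apply (7) with $z=\kappa_tr_t$, for which $|g_t^{\mathsf T}e_t-z|\le\Delta|z|+|d_t|$. Because $\Delta^2(1+X_s)+1/\Gamma=1$, the Cauchy–Schwarz inequality gives

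$$
(\Delta|z|+|d_t|)^2\le\frac{z^2}{1+X_s}+\Gamma d_t^2 .
$$

Therefore

$$
V_{t+1}-V_t\le(1-\beta)\big(-e_t^{\mathsf T}S_{t-1}e_t+\Gamma d_t^2\big)\qquad(t\ge t_0). \tag{16}
$$

Since $S_{t-1}\succeq\frac{s}{\epsilon+s}B_{t-1}$, it follows that $V_{t+1}\le q^2V_t+(1-\beta)\Gamma\overline d^2$. Iteration gives

$$
(\epsilon+s)\|e_t\|^2\le V_t\le q^{2(t-t_0)}V_{t_0}+\frac{\epsilon+s}{s}\,\Gamma\overline d^2 .
$$

Taking square roots and using Step 1 proves (9).

**Step 3: necessity.** If $\Delta^2(1+X)>1$, then $(1-1/\kappa)^2(1+X)>1$ for some $\kappa\in\{\underline\kappa,\overline\kappa\}$. This is equivalent to $(1-\kappa)^2X>2\kappa-1$. Take $\phi(z)=mz$ or $\phi(z)=Mz$ accordingly, and apply Lemmas 4 and 3. ∎

### A.7 Proof of Proposition 3

By Lemma 3, it suffices to find an amplifier. The sample $u_0=(\sqrt X,0)$ acts on the error as $\operatorname{diag}(c,1)$, where $c=1-\kappa X/(1+X)$. If $|c|>1$, this sample is an amplifier.

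Otherwise, follow it with $u_1=(\sqrt{X-\gamma^2},\gamma)$ for a small $\gamma>0$. The second row of the two-step transition matrix is

$$
\left(-\frac{\kappa c\gamma\sqrt{X-\gamma^2}}{D},\ 1-\frac{\kappa\gamma^2}{D}\right),\qquad D=1+\frac{X-\gamma^2}{1+\beta X}+\gamma^2 .
$$

Its squared norm is

$$
1+\frac{\kappa\gamma^2}{D^2}\big(\kappa c^2(X-\gamma^2)+\kappa\gamma^2-2D\big).
$$

As $\gamma\to0$, $D$ tends to a number below $2/\beta$. An amplifier therefore exists whenever $\kappa c^2X\ge4/\beta$.

For $\kappa<1$ we have $c\ge1-\kappa$, which proves the second case of the proposition. For $3/4\le\kappa<1$, the hypothesis of the first case gives

$$
\kappa c^2X\ge11\kappa(2\kappa-1)/\beta>4/\beta .
$$

For $\kappa>1$, that hypothesis gives $(\kappa-1)X\ge22$, and $|c|=((\kappa-1)X-1)/(1+X)$. If $X\le3$, then $|c|>1$. If $X>3$, then $|c|\ge\frac{21}{22}\cdot\frac34(\kappa-1)$. In that case $c^2\ge(\kappa-1)^2/2$, and $\kappa c^2X\ge11/(2\beta)>4/\beta$.

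Stability at $\kappa=1$ for every $G$ is the case $\Delta=0$ of Proposition 2. ∎

### A.8 Proof of Proposition 4

We use the variables of (8) and put $K=G^2/\epsilon$, so that $X=(1-\beta)K$.

#### Part (i)

Here $K\le1$, $X\le1/2$, $\overline\kappa\le1$ and $\overline\kappa K\le\underline\kappa$. First consider the undisturbed recursion with an arbitrary sequence $\kappa_t\in[\underline\kappa,\overline\kappa]$. At time $t$, write

$$
a=u_t^{\mathsf T}e_t,\qquad \sigma^2=(1-\beta)e_t^{\mathsf T}\Sigma_{t-1}e_t,\qquad Z=\beta\Sigma_{t-1},\qquad p=H_t^{-1}u_t=\frac{(I+Z)^{-1}u_t}{1+\xi_t}.
$$

Then $e_{t+1}=e_t-\kappa_tap$ and $\|p\|^2\le\xi_t/(1+\xi_t)^2$. Since $\|(I+Z)^{-1}Z^{1/2}\|\le1/2$,

$$
\left|p^{\mathsf T}e_t-\frac{a}{1+\xi_t}\right|\le\big|u_t^{\mathsf T}(I+Z)^{-1}Ze_t\big|\le\tfrac12\sqrt K\sigma .
$$

Using $\kappa_t\le1$ and $(2+\xi_t)/(1+\xi_t)^2\ge10/9$, we obtain

$$
\begin{aligned}
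\|e_{t+1}\|^2-\|e_t\|^2&\le-\tfrac{10}{9}\kappa_ta^2+\kappa_t\sqrt K|a|\sigma\\
&\le-\tfrac{11}{18}\kappa_ta^2+\tfrac12\kappa_tK\sigma^2\\
&\le-\tfrac35\underline\kappa a^2+\tfrac12\underline\kappa\sigma^2 .
\end{aligned}
$$

Identity (7) gives $(V_{t+1}-V_t)/\epsilon\le-\sigma^2+a^2$. Hence $\mathcal W_t:=\|e_t\|^2+\frac35\underline\kappa V_t/\epsilon$ satisfies

$$
\mathcal W_{t+1}-\mathcal W_t\le-\tfrac1{10}\underline\kappa\sigma^2,\qquad \|e_t\|^2\le\mathcal W_t\le3\|e_t\|^2 .
$$

For $t\ge t_0$, we have $\sigma^2\ge(1-\beta)s\|e_t\|^2/\epsilon$. The transition matrix from any time $j$ to any time $t\ge j$ therefore has norm at most $Aq^{t-j}$, for constants $A$ and $q<1$ independent of the sequence $(\kappa_t)$.

The disturbed system is this linear recursion, with its realized $\kappa_t$, plus a forcing term of norm at most $\eta M\Psi|d_t|$. Variation of constants proves (i), with $L=A\eta M\Psi/(1-q)$.

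#### Part (ii)

Smaller samples remain admissible, so we may assume $K=512$.

**Step 1: a list with an expanding first-order term.** Let $N$ be the least integer with $\beta^N\le1/2$. For $t=1,\dots,2N$, take

$$
u_t=\big(\sqrt{X-4\tau^2},\ \tau\gamma_t\big),\qquad \gamma_t=\begin{cases}2,&t\le N,\\1,&t>N.\end{cases}
$$

Start from $\Sigma=0$, and put

$$
P=\sum_{t=1}^{2N}H_t^{-1}u_tu_t^{\mathsf T},\qquad h_t=1+K(1-\beta^t),\qquad b_t=\sum_{j=1}^t\beta^{t-j}\gamma_j .
$$

Inverting the $2\times2$ matrices $H_t$ gives, as $\tau\to0$,

$$
P_{22}=\tau^2J+O(\tau^4),\qquad J=\sum_{t=1}^{2N}\frac{\gamma_t(h_t\gamma_t-Xb_t)}{h_t}.
$$

For $t\le N$, $Xb_t=2(h_t-1)$. For $t>N$, $Xb_t=h_t-1+K\beta^{t-N}(1-\beta^N)$. Since $h_t$ increases and is at most $1+K$,

$$
\begin{aligned}
J&=\sum_{t=1}^N\frac4{h_t}+\sum_{t=N+1}^{2N}\frac{1-K\beta^{t-N}(1-\beta^N)}{h_t}\\
&\le5\sum_{t=1}^N\frac1{h_t}-\frac{K}{1+K}\cdot\frac{\beta(1-\beta^N)^2}{1-\beta}.
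\end{aligned}
$$

Minimality of $N$ gives $h_t\ge1+Xt/2$ for $t\le N$. Comparison with an integral then yields

$$
\sum_{t=1}^N\frac1{h_t}\le\frac2X\log(1+XN/2)\le\frac2X\log(1+K).
$$

Using $\beta\ge1/2$ and $1-\beta^N\ge1/2$, we conclude that

$$
XJ\le10\log513-\frac{512^2}{8\cdot513}<62.5-63.8<0 .
$$

Fix a small $\tau>0$ with $P_{22}<0$. Since $\operatorname{tr}P=\sum_tu_t^{\mathsf T}H_t^{-1}u_t>0$, we also have $P_{11}>0$.

**Step 2: the periodic stream.** Let $O=\operatorname{diag}(1,-1)$. One period consists of the list, then $N'$ zeros, then the list multiplied by $O$, then $N'$ more zeros. The list spans $\mathbb R^2$, so Assumption 3 holds. Moreover,

$$
P+OPO=\operatorname{diag}(b,-a)\qquad\text{for some }a,b>0 .
$$

Every copy of the list starts with $\|\Sigma\|\le\beta^{N'}K$. By continuity, we can fix $N'$ so that the sum of $H_t^{-1}u_tu_t^{\mathsf T}$ over each period is within $a/8$ of $\operatorname{diag}(b,-a)$ in norm. The stream is now fixed and does not depend on $\kappa$.

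**Step 3: an invariant cone.** We have $\|H_t^{-1}u_tu_t^{\mathsf T}\|\le X$, so expanding the product over one period to first order in $\kappa$ leaves a remainder $O(\kappa^2)$, uniformly over periods. For all sufficiently small $\kappa>0$, we have $\kappa b\le1$, and the transition over period $j$ equals

$$
\operatorname{diag}(1-\kappa b,\ 1+\kappa a)+E_j,\qquad \|E_j\|\le\kappa a/4 .
$$

Suppose that $e=(e^{(1)},e^{(2)})$ satisfies $|e^{(1)}|\le e^{(2)}$. Then $\|E_je\|\le\kappa ae^{(2)}/2$. After one period, the second coordinate is at least $(1+\kappa a/2)e^{(2)}$, and the absolute value of the first is at most that number.

The cone $|e^{(1)}|\le e^{(2)}$ is therefore preserved from one period to the next, and every nonzero error in it grows exponentially. Since $\eta=(1-\beta)\kappa$, this proves (ii). ∎
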